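# How far can path coupling be extended? The Glauber dynamics for two-spin systems, with and without triangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that one step of path coupling expands Hamming distance by a factor of at most $1+\eta/n$. Dyer, Goldberg, Greenhill, Jerrum and Mitzenmacher showed that, for colourings of regular triangle-free graphs, optimal mixing persists for a positive $\eta$ independent of the degree. We ask how large $\eta$ can be in general. We treat two-spin systems on $n$-vertex graphs of large maximum degree $\Delta$, with flip probabilities bounded away from 0 and 1. We construct a heat-bath Glauber dynamics with $\eta\le\exp(-\Delta^c)$, for a constant $c>0$, whose mixing time is exponential in $n$. Triangles are essential: on triangle-free graphs the heat-bath dynamics has $O(n\log n)$ mixing time whenever $\eta\le\Delta^{-C}$. For a wider class of reversible update rules we show that the largest admissible $\eta$ is $e^{-\Theta(\Delta)}$.

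## 1 Introduction

This paper concerns the amount by which path coupling may fail while rapid mixing remains guaranteed. Consider a Markov chain which updates one of $n$ sites at each step. Couple one step optimally from two states which differ at a single site, and let $\beta$ be the expected Hamming distance which results, for the worst such pair. The method of Bubley and Dyer [7] needs $\beta\le1$. Dyer, Goldberg, Greenhill, Jerrum and Mitzenmacher [12] proposed that a slightly larger $\beta$ can be overcome by running the coupling until a stopping time, since the chain does not stay in its worst case. They applied this to $k$-colourings of $\Delta$-regular triangle-free graphs, and obtained $O(n\log n)$ mixing for $\Delta\ge14$ and $k\ge(2-8\times10^{-7})\Delta$. This allows $\beta=1+\eta/n$ with $\eta>0$ independent of $\Delta$.

The method was developed by Hayes and Vigoda [15] and by Bordewich, Dyer and Karpinski [5]. It later gave another constant improvement for colourings [8]. The borderline case $\beta=1$ was studied by Bordewich and Dyer [4]. For colourings themselves, polynomial mixing has now been proved by other means for all $k\ge\Delta+2$; see Mizgerd [18]. Our subject is the general principle. Given a class of chains, define its *margin* to be the supremum of those $\eta$ for which $\beta\le1+\eta/n$ implies $O(n\log n)$ mixing throughout the class. An upper bound on the margin limits every extension of path coupling to that class, whatever stopping time, metric or non-Markovian coupling it uses.

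We study systems with two spins, on graphs of maximum degree $\Delta$, in which all flip probabilities lie in $[b,1-b]$. Here $b\le1/64$ is fixed and $\Delta$ is large. The Ising model on a random regular graph mixes slowly beyond the tree threshold [13, 19], so the margin is $O(1/\Delta)$. We know of no smaller upper bound in the literature. We prove the following.

| Update rule | Graphs | Margin at least | Margin at most |
|---|---|---|---|
| heat-bath | triangle-free | $\Delta^{-C}$ | $2/\Delta$ (known) |
| heat-bath | all | $e^{-C\Delta}$ | $\exp(-\Delta^c)$ |
| any rule satisfying (i)–(iv) of Section 2 | all | $e^{-C\Delta}$ | $e^{-c\Delta}$ |

Here $C$ depends only on $b$, and $c>0$ is absolute. The main results are the last two upper bounds, which come from chains with exponential mixing time. In particular, excluding triangles, as was done in [12], changes the margin from stretched-exponentially small (or smaller) to polynomially small. These results do not cover hard constraints such as proper colourings.

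The heat-bath example starts from independent cliques, in each of which the magnetisation is almost a martingale over a long interval. We join the cliques by a weak attraction. This disturbs the martingale property, and we cancel the disturbance by adding interactions of increasing range. Stopping such an iteration after finitely many steps, on shrinking complex domains, is a technique from averaging theory; see Neishtadt [20].

The lower bounds on the margin use a Bochner identity, an approach to spectral gaps developed by Boudou, Caputo, Dai Pra and Posta [6]. The way we apportion its terms among squares is related to the comparison of Ollivier and Forman curvature by Jost and Münch [16]. These bounds are proved in the next section, and the two examples follow in Sections 3 and 4.

## 2 Mixing beyond the path coupling threshold

Let $G=(V,E)$ have $n\ge2$ vertices and maximum degree at most $\Delta$, where $\Delta\ge2$. Write $N[v]$ for the closed neighbourhood of $v$. For $x\in\{-1,1\}^V$ and $I\subseteq V$, let $x^I$ be $x$ with the spins in $I$ reversed. Let $\partial_vf(x)$ be the value of $f$ with $x_v=1$ minus its value with $x_v=-1$.

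Our chains choose $v$ uniformly and move from $x$ to $x^v$ with probability $r_v(x)$. Define
$$d_v(x)=-x_vr_v(x),\qquad c_{vw}=\partial_vd_w\quad(v\ne w),\qquad \kappa_v=-\partial_vd_v-\sum_{w\ne v}|c_{vw}|.$$
Note that $-\partial_vd_v(x)=r_v(x)+r_v(x^v)$. We call the chain a *$b$-soft Glauber chain* if

(i) $r_v(x)$ depends only on the spins in $N[v]$;

(ii) $b\le r_v(x)\le1-b$;

(iii) the chain is reversible, with stationary distribution $\pi$;

(iv) $c_{vw}(x)\,c_{vw}(x^w)\ge0$ for all $x$ and $v\ne w$.

Locality and reversibility are the requirements of Hayes and Sinclair [14]. Condition (iv) says that changing $v$ cannot make both flips at $w$ more likely. It holds for the Metropolis rule and for the *heat-bath* rule $r_v(x)=\pi(x^v)/(\pi(x)+\pi(x^v))$. It also holds for *monotone* chains, meaning those with all $c_{vw}\ge0$. By (ii) and (iii), $\pi(x^v)\ge b\,\pi(x)$.

Let $\tau(\varepsilon)$ be the number of steps needed to come within total variation distance $\varepsilon$ of $\pi$ from the worst start. Comparing single-site marginals after one step from $x$ and $x^v$ gives
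$$\beta\ge1-\frac1n\min_{x,v}\kappa_v(x).\tag{1}$$
Equality holds if $r_v(x)+r_v(x^v)\le1$ always: choose the same site in both copies and couple the new spins maximally. For a monotone chain,
$$\kappa_v=-\partial_vD,\qquad\text{where }D=\sum_wd_w.\tag{2}$$

In the rest of this section the chain is a $b$-soft Glauber chain with $\kappa_v\ge-\eta$ everywhere, where $0\le\eta\le1$. The letter $C$ denotes constants depending only on $b$.

### 2.1 An identity for the spectral gap

Let $Lf(x)=\sum_vr_v(x)(f(x^v)-f(x))$. Let $\lambda$ be the spectral gap of $L$, and let $f\neq0$ satisfy $Lf=-\lambda f$. Put $\gamma_v=\partial_vf$. With expectations under $\pi$, define $\Gamma=\sum_v\mathbf E\gamma_v^2>0$ and
$$\mathcal E=\sum_v\mathbf E\big[(\kappa_v+\eta)\gamma_v^2\big]+\sum_{v\ne w}\mathbf E\big[(\partial_w\gamma_v)^2\big]+\sum_{v\ne w}\mathbf E\big[|c_{vw}|(\gamma_v-\operatorname{sgn}(c_{vw})\gamma_w)^2\big].$$

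**Lemma 2.1** *We have $\mathcal E\le C(\lambda+\eta)\Gamma$.*

**Proof.** For an edge $e=\{x,x^v\}$ of the cube put $\mu(e)=\pi(x)r_v(x)$, $\gamma(e)=\gamma_v(x)$ and $\kappa(e)=\kappa_v(x)$. For a square of the cube in directions $v,w$, put $a_z=\pi(z)r_v(z)r_w(z)$ at each corner $z$. Call $z$ even if $z_vz_w=1$, and odd otherwise. On a side $e$ in direction $v$ we have
$$\mu(e)\,c_{vw}=a_{\text{odd end}}-a_{\text{even end}}.\tag{3}$$
Expanding $\lambda\langle f,-Lf\rangle_\pi=\|Lf\|_\pi^2$ and using (3) gives
$$(\lambda+\eta)\sum_e\mu(e)\gamma(e)^2=\sum_e\mu(e)(\kappa(e)+\eta)\gamma(e)^2+\sum_{\text{squares}}Q,\tag{4}$$
where
$$Q=2\sum_za_zz_vz_w\gamma_v(z)\gamma_w(z)+\sum_{\text{sides }e=\{z,z'\}}|a_z-a_{z'}|\,\gamma(e)^2.$$

By (iv), the quantities (3) on opposite sides do not have opposite signs. Their sum is the same for both pairs of opposite sides. So there is $\sigma\in\{-1,1\}$ such that each of the four is zero or has sign $\sigma$. Hence some number $a_*$ lies between the two even values and the two odd values, and $a_z-a_*=-\sigma z_vz_w|a_z-a_*|$. Since $\sum_zz_vz_w\gamma_v(z)\gamma_w(z)=(\partial_w\gamma_v)^2$, we obtain
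$$Q=2a_*(\partial_w\gamma_v)^2+\sum_z|a_z-a_*|\,(\gamma_v(z)-\sigma\gamma_w(z))^2.$$

The numbers $a_*$, $a_z$ and $\pi(z)$ on one square are all within a factor $C$ of each other. By (3), $b\pi(z)|c_{vw}(z)|\le|a_z-a_*|+|a_{z^v}-a_*|$. The values of $\gamma_v-\sigma\gamma_w$ at adjacent corners differ by $|\partial_w\gamma_v|$. So the square contributes at most $CQ$ to the last two sums in $\mathcal E$. The lemma now follows from (4) and (ii). □

The next lemma supplies the gain over path coupling. Let $K_v=\max_y(\kappa_v(y)+\eta)$, so that $0\le K_v\le3$.

**Lemma 2.2** *For every $g\in\mathbb R^V$,*
$$b\sum_vg_v^2\le\sum_vK_vg_v^2+\frac\Delta b\sum_{v\ne w}\max_y|c_{vw}(y)|\big(g_v-\operatorname{sgn}(c_{vw}(y))g_w\big)^2.$$

**Proof.** Choose $s\in\{-1,1\}^V$ with $s_vg_v=|g_v|$. Choose $t$ uniformly from $[0,1]$. Given $t$, let the $Y_v$ be independent, equal to $s_v$ with probability $t$ and to $-s_v$ otherwise. Differentiating $\mathbf E[d_w(Y)\mid t]$ and integrating over $t$ gives
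$$-\mathbf E\sum_vs_vs_w\,\partial_vd_w(Y)=r_w(s)+r_w(-s)\ge2b.$$
Multiply by $g_w^2$ and sum over $w$. Writing $\sigma_{vw}=\operatorname{sgn}c_{vw}(Y)$, we find
$$2b\sum_vg_v^2\le\mathbf E\sum_v\kappa_v(Y)g_v^2+\mathbf E\sum_{v\ne w}|c_{vw}(Y)|\,(g_v^2-\sigma_{vw}s_vs_wg_w^2).$$
When $c_{vw}(Y)\ne0$, the last bracket is at most
$$|g_v-\sigma_{vw}g_w|\,(|g_v|+|g_w|)\le\frac b{4\Delta}(|g_v|+|g_w|)^2+\frac\Delta b(g_v-\sigma_{vw}g_w)^2.$$
Only adjacent pairs contribute, and $|c_{vw}|\le1$. So the first terms on the right contribute at most $b\sum_vg_v^2$ in total. □

### 2.2 From typical states to extreme states

Lemma 2.1 concerns typical states, while Lemma 2.2 involves all states. The size of the margin comes from the cost of passing between them.

**Lemma 2.3** *We have $\lambda+\eta\ge e^{-C\Delta}$.*

**Proof.** Fix $x$ and $v$. Let $\mathcal I_v$ be the family of sets contained in $N[u]$ for some $u\in N[v]$. Expand $\kappa_v(y)+\eta$ as a multilinear polynomial in the indicators of the events $y_i\ne x_i$. By (i), all its monomials are indexed by members of $\mathcal I_v$. Each coefficient is an alternating sum of values at states $x^I$ with $I\in\mathcal I_v$. Since $|\mathcal I_v|\le(\Delta+1)2^{\Delta+1}$,
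$$K_v\le e^{C\Delta}\sum_{I\in\mathcal I_v}(\kappa_v(x^I)+\eta).$$
Also, every value of $c_{vw}$ is attained at some $x^I$ with $I\subseteq N[w]$.

Apply Lemma 2.2 with $g_v=\gamma_v(x)$ and insert these two facts. In each term involving $x^I$, replace $\gamma(x)$ by $\gamma(x^I)$. This costs a constant factor, together with error terms $(\gamma_u(x)-\gamma_u(x^I))^2$. Flip the sites of $I$ one at a time. Each error term is then at most $|I|$ times a sum of at most $|I|$ terms $(\partial_i\gamma_u(x^{I'}))^2$, where $i\in I\setminus\{u\}$ and $I'\subseteq I$.

Now average over $x$, using $\pi(x)\le b^{-\Delta-1}\pi(x^{I'})$. Each term of $\mathcal E$ is used at most $e^{C\Delta}$ times, so $\Gamma\le e^{C\Delta}\mathcal E$. Lemma 2.1 completes the proof. □

On a triangle-free graph, analytic continuation makes the passage much cheaper.

**Lemma 2.4** *For the heat-bath rule on a triangle-free graph, $\lambda+\eta\ge\Delta^{-C}$.*

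**Proof.** Since $\partial_v\log\pi$ depends only on $N[v]$, each monomial of $\log\pi$ is supported on a clique. Hence $d_w=\frac12(\tanh h_w-x_w)$, where $h_w=\theta_w+\sum_uJ_{uw}x_u$ and $J$ is symmetric and supported on edges. By (ii), $|\theta_w|+\sum_u|J_{uw}|\le B$ for some $B=B(b)\ge1$. We have
$$c_{vw}(x)=\frac12\int_{-J_{vw}}^{J_{vw}}\operatorname{sech}^2(h_w(x)-J_{vw}x_v+s)\,ds.$$
So $c_{vw}$ has constant sign, and its values lie within a factor $C$ of each other. Lemma 2.2 with $g=\gamma(x)$ therefore gives
$$\frac b2\,\Gamma\le3\sum_{v:\,K_v>b/2}\mathbf E\gamma_v^2+C\Delta\,\mathcal E.\tag{5}$$

Fix $v$ with $K_v>b/2$, and a state $y$ attaining $K_v$. Form $x(t)$ from $x$ by resetting each site within distance two of $v$ to its value in $y$, independently with probability $t$. Let $F_x(t)$ be the expectation of $\kappa_v(x(t))+\eta$. This is a polynomial in $t$, and $F_x(1)>b/2$.

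We claim that $|F_x|\le C$ on the set $U$ of complex numbers at distance less than $1/(4B)$ from $[0,1]$. Write $\operatorname{sech}^2h=\int\varphi(\xi)e^{\mathrm i\xi h}d\xi$, where $|\varphi(\xi)|=O(e^{-|\xi|})$. For $t\in U$,
$$\prod_{u\neq v}\big|(1-t)e^{\mathrm i\xi J_{uw}x_u}+te^{\mathrm i\xi J_{uw}y_u}\big|\le\prod_u\Big(1+\frac{|\xi J_{uw}|}{2B}\Big)\le e^{|\xi|/2}.$$
Thus the term $|c_{vw}|$ contributes $O(|J_{vw}|)$ to $F_x(t)$. Summing over $w$ proves the claim.

By Montel's theorem, the holomorphic functions on $U$ with $|F|\le C$ and $|F(1)|\ge b/2$ form a compact family. It does not contain zero. So there is an integer $p=p(b)$ such that every member has $\max_{j\le p}|F^{(j)}(0)|>1/p$. The Taylor polynomial of degree $p$ then has maximum modulus at least $t^p/C$ on $[0,t]$, while the remainder is $O(t^{p+1})$. Hence, for some $t_1=t_1(b)\le1/2$,
$$\max_{[0,t]}F_x\ge t^p/C\qquad(0<t\le t_1).$$

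Take $t_0=t_1/(\Delta^2+1)$. For $t\le t_0$, any given set is at most twice as likely to be the set of reset sites with parameter $t$ as with parameter $t_0$. As $\kappa_v+\eta\ge0$, it follows that $F_x(t_0)\ge\Delta^{-C}$ for every $x$. Now draw $x$ from $\pi$ and put $x'=x(t_0)$. Then
$$\Delta^{-C}\,\mathbf E\gamma_v^2\le2\,\mathbf E\big[(\kappa_v(x')+\eta)\gamma_v(x')^2\big]+6\,\mathbf E\big[(\gamma_v(x)-\gamma_v(x'))^2\big].$$
Process the sites one at a time. Each multiplies the maximum density with respect to $\pi$ by at most $1+t_0/b$, so every intermediate state has density at most $e^{1/b}$. By Cauchy–Schwarz, the right side is at most
$$C\,\mathbf E\big[(\kappa_v+\eta)\gamma_v^2\big]+C\Delta^2\sum_{u\ne v}\mathbf E\big[(\partial_u\gamma_v)^2\big].$$
Substituting in (5) gives $\Gamma\le\Delta^C\mathcal E$, and Lemma 2.1 applies. □

Triangle-freeness was used only to show that all interactions are between pairs. So Lemma 2.4 also holds for Ising models on arbitrary graphs.

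### 2.3 The mixing time

We use the following theorem of Chen, Liu and Vigoda [9]. It is stated there for pair interactions, and the proof applies to Markov random fields; see [10, Section 2.2].

**Theorem 2.1** *Let $\pi$ be a positive Markov random field on $\{-1,1\}^V$, for a graph of maximum degree $\Delta$. Suppose that, whenever some of the spins are fixed, each free spin takes each value with probability at least $b$, and the correlation matrix of the free spins has largest eigenvalue at most $\Lambda$. Then, for all $f\ge0$,*
$$\operatorname{Ent}_\pi f\le C(\Delta,b,\Lambda)\sum_v\mathbf E_\pi\operatorname{Ent}_vf,$$
*where $\operatorname{Ent}_v$ is the entropy functional conditional on all spins other than that of $v$.*

**Theorem 2.2** *For each $b\in(0,1/2)$ there is $C$ with the following property. Consider a $b$-soft Glauber chain on a graph of maximum degree at most $\Delta$, with $\beta\le1+\eta/n$. Suppose that either*

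*(a) $\eta=e^{-C\Delta}$, or*

*(b) $\eta=\Delta^{-C}$, the rule is heat-bath and the graph is triangle-free.*

*Then $\tau(\varepsilon)=O(n\log(n/\varepsilon))$, with a constant depending only on $b$ and $\Delta$.*

**Proof.** By (1), $\kappa_v\ge-\eta$. Fixing some spins preserves (i)–(iv), and can only increase $\kappa_v$ at the free sites. Choose $\eta$ to be at most half the bound of Lemma 2.3 or Lemma 2.4. Then the generator has gap at least $\eta$ under every such conditioning.

As in [1], apply this to linear functions. It gives $\operatorname{Var}(\sum a_vx_v)\le2\eta^{-1}\sum a_v^2$. Each free spin takes each value with probability at least $b$, so Theorem 2.1 applies. Together with (ii) and the two-point logarithmic Sobolev inequality, it shows that the chain has log-Sobolev constant $\Omega(1/n)$. The holding probability is at least $b$, and $\min\pi\ge b^n$. The standard bound [11] now gives $\tau(\varepsilon)=O(n\log(n/\varepsilon))$. □

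Part (b) fails with $\eta=2/\Delta$. Take the zero-field Ising model with $\tanh J=(1+2/\Delta)/\Delta$ on a random $\Delta$-regular graph. Then $\beta\le1+2/(\Delta n)$, and the chain is $\frac1{64}$-soft for large $\Delta$. The graph is triangle-free with probability bounded away from zero. Since $(\Delta-1)\tanh J>1$, the mixing time is exponential with high probability [13, 19].

## 3 A slowly mixing heat-bath dynamics near the threshold

We now show that Theorem 2.2(b) fails badly when triangles are allowed. Section 3.1 gives a criterion for slow mixing. Section 3.2 describes the family of distributions which we use. In Section 3.3 we choose a member of this family with a prescribed drift, and in Section 3.4 we bound its mixing time.

### 3.1 A criterion for slow mixing

Let $n$ be even and put $S(x)=\frac12\sum_vx_v$. The expected change of $S$ in one step is $D/n$. Call a chain *symmetric* if it is invariant under $x\mapsto-x$. For symmetric chains, the conductance bound [17, Chapter 7] applied to $\{S>0\}$ shows that
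$$\pi(S=0)\le e^{-\Omega(n)}\quad\text{implies}\quad\tau(1/4)\ge e^{\Omega(n)}.\tag{6}$$

**Lemma 3.1** *Fix $a,\eta,\zeta,\xi\in(0,1/2)$ and put $\alpha=3\zeta/b$. Assume that $\alpha\le\min(1/18,\eta a/4)$ and $6\alpha^2\le\eta\xi$. Consider a sequence of symmetric $b$-soft Glauber chains, with $n\to\infty$, such that*
$$\pi\big(0\le S\le an\ \text{ and }\ D<\eta S-\zeta n\big)\le e^{-\xi n}.$$
*Then $\pi(S=0)\le e^{-\Omega(n)}$.*

**Proof.** Let $p_s=\pi(S=s)$, and let $Q_s$ be the stationary probability of a step from level $s$ to level $s+1$. By reversibility, $Q_s-Q_{s-1}=\mathbf E[D\,\mathbf 1_{S=s}]/n$. Also $bp_s/2\le Q_{s-1}\le p_s$ for $s\ge0$. Hence, for $1\le s\le an$,
$$Q_s\ge\big(1+\eta s/n-2\zeta/b\big)Q_{s-1}-2e^{-\xi n}.$$
For large $n$ this gives $Q_s\ge(1+\eta s/n-\alpha)Q_{s-1}$, provided that $Q_{s-1}\ge e^{-\xi n/2}$.

Suppose that $Q_0\ge e^{-\alpha^2n/\eta}$. For $s\le4\alpha n/\eta$ we have $|\eta s/n-\alpha|\le3\alpha$. Using $\log(1+u)\ge u-u^2$, induction on $s$ in this range gives
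$$\log Q_s\ge-\frac{\alpha^2n}\eta+\frac{\eta s^2}{2n}-\frac{3\alpha s}2\ge-\frac{3\alpha^2n}\eta\ge-\frac{\xi n}2.$$
At $s=\lfloor4\alpha n/\eta\rfloor$ the first of these bounds is positive, which is impossible. So $Q_0<e^{-\alpha^2n/\eta}$. Finally, $p_0\le2Q_{-1}/b=2Q_0/b$. □

### 3.2 Weakly interacting cliques

Let $A$ be a large absolute integer, and let $R$ be an integer which is sufficiently large in terms of $A$. Put
$$M=2R^A,\qquad \ell=R^4,\qquad\delta=R^{-3},\qquad\eta=e^{-R}.$$
We write $\operatorname{poly}(R)$ for a bound $R^{C}$ in which $C$ is absolute and *does not depend on $A$*.

Take a 3-regular expander and replace each edge by a path of length $\ell$. Call the result $H$, and let it have $N$ vertices. We shall let $N\to\infty$ with $R$ fixed. A ball of radius $k\ell$ in $H$ has $O(2^k\ell)$ vertices. Cauchy–Schwarz along the paths, with the spectral gap of the expander, gives
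$$W(g):=\sum_{ij\in E(H)}(g_i-g_j)^2\ge\frac1{\operatorname{poly}(R)}\sum_i(g_i-\bar g)^2\qquad(g\in\mathbb R^N),\tag{7}$$
where $\bar g$ is the mean of $g$. Attach a *class* of $M$ sites to each vertex $i$ of $H$, so that $n=MN$. Let $m_i$ be the mean spin in class $i$.

Let $\psi_0$ be the odd continuous function with slope 1 on $[0,\frac14]$, slope $\frac12$ on $[\frac14,\frac54]$ and slope 0 thereafter. Put $\psi(m)=\mathbf E\,\psi_0(m+Z/R)$, where $Z$ is standard normal. Then $\psi$ is odd and entire. On the real line it satisfies
$$|\psi|\le\tfrac34,\qquad0\le\psi'\le1,\qquad\psi'\ge\tfrac14\ \text{ on }[-1,1],\qquad|\psi(m)-m|\le e^{-10R}\ \text{ on }[-\tfrac15,\tfrac15].$$
In the strip $|\operatorname{Im}m|\le1/R$ the Gaussian kernel gives $|\psi'|\le e^{1/2}$, and so $|\psi|\le\frac45$ there.

Let $\pi_0$ be the distribution with independent, exchangeable classes in which the conditional mean of $x_v$ is $\psi(u_v)$. Here $u_v$ is the mean of the other $M-1$ spins in the class of $v$. This prescription fixes the ratio of the weights of consecutive values of $m_i$, so $\pi_0$ exists and is unique. Since $\sum u_v=\sum x_v$ within each class, the heat-bath drift of $\pi_0$ is
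$$D_0=\frac12\sum_v(\psi(u_v)-u_v).\tag{8}$$
In particular $\partial_vD_0\le0$ for every $v$.

We change coordinates by
$$\theta(m)=\int_0^m\frac{du}{1-\psi(u)^2},\qquad\theta_i=\theta(m_i).$$
On the real line $1\le\theta'\le16/7$, so every state has $\theta\in[-\frac52,\frac52]^N$. In the strip $|\operatorname{Im}m|\le1/R$ we have $|\theta'|\le3$ and $\theta''=O(1)$. The inverse function solves $dm/d\theta=1-\psi(m)^2$. It therefore extends holomorphically to $|\operatorname{Im}\theta|<1/(4R)$, where $|\operatorname{Im}m|\le1/(2R)$.

For $0<s\le1/(4R)$, let $U_s$ be the open $s$-neighbourhood of $[-5,5]$ in $\mathbb C$, and put
$$\mathcal D_s=\{\theta\in\mathbb C^N:\ \theta_i\in U_s\text{ and }\theta_i-\theta_j\in U_s\text{ for all }i,j\}.$$
This set is convex and contains $[-\frac52,\frac52]^N$. If it contains $\theta$ then it contains $\theta-\theta_i\mathbf 1$, where $\mathbf 1$ is the all-ones vector.

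An *interaction* is a family $\Phi=(\Phi_B)$ indexed by the nonempty connected vertex sets of $H$. Each $\Phi_B$ is holomorphic on some $\mathcal D_s$, is real at real points, and depends only on the coordinates in $B$. We also write $\Phi$ for the function $\sum_B\Phi_B$. Define
$$\|\Phi\|_s=\max_i\sum_{B\ni i}e^{s|B|}\sup_{\mathcal D_s}|\Phi_B|.$$
An interaction is even or odd if all its components are. It is *attractive* if $\partial^2\Phi_B/\partial\theta_i\partial\theta_j\ge0$ on $[-\frac52,\frac52]^N$ for all $B$ and all $i\ne j$.

Let $\pi_\Phi\propto\pi_0\,e^{M\Phi}$. Under $\pi_\Phi$, a site of class $i$ whose present spin is $\pm1$ has conditional mean $\tanh(h_i^\pm+\Phi_i^\pm)$, where
$$\tanh h_i^\pm=\psi\Big(\frac{Mm_i\mp1}{M-1}\Big),\qquad\Phi_i^\pm=\pm\frac M2\Big(\Phi(m)-\Phi\big(m\mp\tfrac2Me_i\big)\Big).$$
Here $\Phi$ is regarded as a function of $m$, and $e_i$ is the $i$th unit vector. So the heat-bath drift is $D=D_0+\frac M2\mathcal N(\Phi)$, where
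$$\mathcal N(\Phi)=\sum_i\sum_\pm\frac{1\pm m_i}2\Big(\tanh(h_i^\pm+\Phi_i^\pm)-\tanh h_i^\pm\Big).\tag{9}$$

### 3.3 Cancelling the drift

The coordinates were chosen so that $\mathcal N$ is close to the linear operator $T=\sum_i\partial/\partial\theta_i$. Throughout this subsection, $1/(8R)\le s\le1/(4R)$.

**Lemma 3.2** *For $\|\Phi\|_s\le M^{-1/3}$, the function $\mathcal N(\Phi)$ has a representation as an interaction, independent of $s$, which is odd when $\Phi$ is even. If $\|\Phi\|_s,\|\Phi'\|_s\le\rho\le M^{-1/3}$, then*
$$\|\mathcal N(\Phi)-\mathcal N(\Phi')-T(\Phi-\Phi')\|_{s-\delta}\le\operatorname{poly}(R)\,(\rho+1/M)\,\|\Phi-\Phi'\|_s.$$

**Proof.** Fix $i$. Consider families $f=(f_B)_{B\ni i}$ with the norm $|f|=\sum_Be^{s|B|}\sup_{\mathcal D_{s-\delta}}|f_B|$. Multiply two families by assigning $f_Bg_{B'}$ to the connected set $B\cup B'$. Then $|fg|\le|f|\,|g|$.

The function $\Phi_i^\pm$ is naturally such a family. It is the average of $\partial\Phi/\partial m_i$ over a segment of length $2/M$, along which $\theta_i$ moves by at most $6/M<\delta/2$. Cauchy's estimates give
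$$|\Phi_i^\pm|\le\operatorname{poly}(R)\|\Phi\|_s,\qquad|\Phi_i^\pm-\partial\Phi/\partial m_i|\le\operatorname{poly}(R)\|\Phi\|_s/M.$$
On $\mathcal D_s$ we have $|m_i|\le6$. So $y=\tanh h_i^\pm$ satisfies $|y|\le\frac45$ and $y=\psi(m_i)+O(1/M)$. For $|u|<\frac12$,
$$\tanh(h_i^\pm+u)-y=\frac{(1-y^2)\tanh u}{1+y\tanh u}=(1-y^2)u+\sum_{k\ge2}a_k(y)u^k,\qquad|a_k(y)|\le2^{k+1}.$$
Substituting $u=\Phi_i^\pm$ expresses the $i$th summand of (9) as a family. The series converges when $A$ is large. If $\Phi$ is even, then $\theta\mapsto-\theta$ exchanges the two signs in (9) and negates both $y$ and $u$. So every component is odd.

Now $(1-\psi(m_i)^2)\,\partial/\partial m_i=\partial/\partial\theta_i$. Hence the $i$th summand differs from $\partial\Phi/\partial\theta_i$ by two terms. The first is linear in $\Phi$ and has norm at most $\operatorname{poly}(R)/M$. The second consists of the powers $k\ge2$, and has Lipschitz constant at most $\operatorname{poly}(R)\rho$ on the ball of radius $\rho$.

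It remains to sum over $i$. A connected set containing $i$ and $j$ has at least $\operatorname{dist}(i,j)$ elements. So, for families $f^{(i)}$ as above,
$$\Big\|\sum_if^{(i)}\Big\|_{s-\delta}\le\max_j\sum_ie^{-\delta\operatorname{dist}(i,j)}|f^{(i)}|\le O(\ell)\max_i|f^{(i)}|.$$
The last step uses the bound on the sizes of balls, and $\delta\ell=R$. □

The operator $T$ can be inverted without enlarging supports. Its kernel is also large enough to make the solution attractive.

**Lemma 3.3** *For every odd interaction $F$ with $\|F\|_s<\infty$, there is an even attractive interaction $\Psi$ with $T\Psi=F$ and $\|\Psi\|_{s-\delta}\le\operatorname{poly}(R)\|F\|_s$.*

**Proof.** For each $B$ choose $i\in B$ and let $\sigma_B=\sup_{\mathcal D_s}|F_B|$. Put
$$\Psi_B(\theta)=\theta_i\int_0^1F_B(\theta-u\theta_i\mathbf 1)\,du-12\,\delta^{-2}\sigma_B\sum_{\{j,k\}\subseteq B}(\theta_j-\theta_k)^2.$$
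The segment of integration lies in $\mathcal D_s$, and both terms are even. Since $T$ differentiates in the direction $\mathbf 1$, it maps the first term to $F_B$ and the second to zero.

The first term has modulus at most $6\sigma_B$. By Cauchy's estimate, its mixed second derivatives on $[-\frac52,\frac52]^N$ have modulus at most $24\delta^{-2}\sigma_B$. So $\Psi$ is attractive. The norm bound follows from $|B|^2e^{-\delta|B|}=O(\delta^{-2})$. □

Let $\Phi^{(0)}=-M^{-1/2}W(\theta)$, with one component for each edge of $H$. It is even and attractive, has norm $O(M^{-1/2})$, and satisfies $T\Phi^{(0)}=0$.

**Lemma 3.4** *There is an even attractive interaction $\Phi$, with $\Phi_B=0$ for $|B|>10\ell$, such that*
$$\mathcal N(\Phi)=\eta\sum_im_i-F,\qquad\|F\|\le e^{-9R},\qquad\|\Phi-\Phi^{(0)}\|\le\operatorname{poly}(R)/M.$$
*Here the norms are taken at $s=1/(8R)$.*

**Proof.** Given $\Phi^{(k)}$, put $F^{(k)}=\eta\sum_im_i-\mathcal N(\Phi^{(k)})$. Let $\Psi^{(k)}$ solve $T\Psi^{(k)}=F^{(k)}$ as in Lemma 3.3, and put $\Phi^{(k+1)}=\Phi^{(k)}+\Psi^{(k)}$. Then
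$$F^{(k+1)}=\mathcal N(\Phi^{(k)})-\mathcal N(\Phi^{(k+1)})+T\Psi^{(k)}.$$
Let $s_k=1/(4R)-(2k+1)\delta$. Lemma 3.2 with $\Phi'=0$ gives $\|F^{(0)}\|_{s_0}\le\operatorname{poly}(R)/M$. As long as the iterates have norm at most $M^{-1/3}$, the two lemmas give
$$\|F^{(k+1)}\|_{s_{k+1}}\le\operatorname{poly}(R)M^{-1/3}\|F^{(k)}\|_{s_k}\le e^{-10}\|F^{(k)}\|_{s_k},$$
if $A$ is large. The norms of the corrections then sum to at most $\operatorname{poly}(R)/M$. So the condition on the iterates holds by induction, and $\|F^{(R)}\|_{s_R}\le e^{-10R}$.

Obtain $\Phi$ from $\Phi^{(R)}$ by deleting the components with $|B|>10\ell$. The deleted part has norm at most $e^{-10\delta\ell}=e^{-10R}$ at $s_R-\delta$. By Lemma 3.2 and Cauchy's estimate for $T$, the deletion changes $\mathcal N$ by at most $\operatorname{poly}(R)e^{-10R}$ in the norm at $s_R-2\delta$. Finally, $s_R-2\delta>1/(8R)$. □

### 3.4 The mixing time of the example

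Let $\pi=\pi_\Phi$, with $\Phi$ as in Lemma 3.4. Its heat-bath drift is
$$D=D_0+\eta S-\tfrac M2F.\tag{10}$$
By (8), only classes with large $|m_i|$ contribute appreciably to $D_0$. We show that these are rare.

**Lemma 3.5** *For large $N$, the $\pi$-probability that $|\bar m|\le1/24$ and more than $e^{-9R}N$ classes have $|m_i|>1/6$ is at most $\exp(-e^{-9R}N)$.*

**Proof.** Let $\nu_k$ be the $\pi_0$-probability that a given class has $k$ positive spins. Since $\psi(u)\le u$ for $u\ge0$,
$$\frac{\nu_{k+1}}{\nu_k}\le\frac{M-k}{k+1}\cdot\frac k{M-1-k}\le\frac{M-k}{M-1-k}\qquad(M/2\le k\le M-2).$$
Also $\nu_M/\nu_{M-1}\le7/M$. So moving one $m_i$ towards zero reduces its $\pi_0$-probability by a factor of at most $M$. It changes $M(\Phi-\Phi^{(0)})$ by at most $\operatorname{poly}(R)$. Therefore, if $m^*$ is obtained from $m$ by moving at most $k$ coordinates towards zero, their probabilities satisfy
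$$\pi(m)\le\pi(m^*)\exp\big(k\operatorname{poly}(R)-\sqrt M\,(W(\theta)-W(\theta^*))\big).\tag{11}$$

Choose multiples $t_0<\dots<t_{20R}$ of $2/M$ in $[\frac1{12},\frac16]$, spaced at least $1/(400R)$ apart. Let $N_j$ be the number of classes with $|m_i|>t_j$. We split the event into two parts.

First suppose that $N_0>N/2$. Since $|\bar m|\le1/24$, (7) gives $W(\theta)\ge W(m)\ge N/\operatorname{poly}(R)$. Apply (11) with $m^*=0$ and sum over the at most $(M+1)^N$ vectors $m$. For large $A$ the total probability is at most $e^{-2N}$.

Next suppose that $N_0\le N/2$. Since $N_{20R}>e^{-9R}N>2^{-20R}N$, there is $j$ with $N_{j+1}\ge N_j/2$. Obtain $m^*$ by truncating every coordinate to $[-t_j,t_j]$. This changes $k=N_j$ coordinates. Put $o=\theta-\theta^*$. Both $\theta_i^*$ and $o_i$ are nondecreasing functions of $\theta_i$, so $W(\theta)\ge W(\theta^*)+W(o)$. At least half the coordinates of $o$ vanish, and at least $k/2$ of them have modulus at least $1/(400R)$. So (7) gives $W(o)\ge k/\operatorname{poly}(R)$.

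Given $j$, $k$ and $m^*$, there are at most $\binom Nk(M+1)^k$ choices of $m$. This is at most $e^{k\operatorname{poly}(R)}$, because $k>e^{-9R}N$. By (11), for large $A$ the second part has probability at most $20R\sum_{k>e^{-9R}N}e^{-2k}$. Adding the two bounds proves the lemma. □

**Theorem 3.1** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $\Delta$. For infinitely many $n$, there is a two-spin Markov random field on an $n$-vertex graph of maximum degree at most $\Delta$ whose heat-bath dynamics is monotone, is $\frac1{10}$-soft, and satisfies*
$$\beta\le1+\frac{\exp(-\Delta^c)}n,\qquad\tau(1/4)\ge e^{\Omega(n)}.$$
*The implied constant depends on $\Delta$.*

**Proof.** Join two sites when their classes are at distance at most $10\ell$ in $H$. Then $\pi$ is a Markov random field on a graph of degree $O(\ell M)=O(R^{A+4})$. Take $R$ as large as the bound $\Delta$ allows.

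The chain is symmetric because $\Phi$ is even. The conditional means have modulus at most $\frac34+\operatorname{poly}(R)M^{-1/2}\le\frac45$, so the chain is $\frac1{10}$-soft.

To check monotonicity, raise one spin. Since $\Phi$ is attractive, this does not lower the conditional mean at any site of another class. At another site of the same class, it raises $h_i^\pm$ by at least $1/(2M)$, because $\psi'\ge\frac14$. It changes $\Phi_i^\pm$ by at most $\operatorname{poly}(R)M^{-3/2}$, by Cauchy's estimate for $\partial^2\Phi/\partial m_i^2$. So the chain is monotone.

By (2) and (10),
$$-\kappa_v=\partial_vD\le\eta+M\|F\|\le2e^{-R}.$$
Equality holds in (1), and this gives the bound on $\beta$.

Suppose that at most $e^{-9R}N$ classes have $|m_i|>1/6$. Then (8) and (10) give $D\ge\eta S-2e^{-9R}n$. By Lemma 3.5, we may apply Lemma 3.1 with
$$a=1/48,\qquad\eta=e^{-R},\qquad\zeta=2e^{-9R},\qquad\xi=e^{-9R}/M.$$
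Its numerical conditions hold for large $R$. The theorem follows from (6). □

## 4 An update rule for which the margin is exponentially small

When the update rule may also be chosen, the drift can be cancelled in closed form. This gives an example which matches Theorem 2.2(a). The parameters of Section 3 are no longer needed. Let $c_0>0$ be a small absolute constant, let $M$ be a large integer, and put $\omega=c_0/M$.

### 4.1 A reversible rule with linear drift

The following function is a discrete Stein kernel for the Gaussian weight $w(t)=e^{-\omega t^2/2}$.

**Lemma 4.1** *There is a positive function $u$ on $\mathbb R$ such that*

*(a) $u(t)=e^{\omega(t-1/2)}u(1-t)$;*

*(b) $|u(t)-u(-t)-t|\le e^{-M}$;*

*(c) on $[-6M,6M]$ we have $\frac12\le\omega u\le2$, and $\log u$ is nondecreasing and $\omega$-Lipschitz.*

**Proof.** Let $P(t)=\sum_{j\ge0}(t+j)w(t+j)$, and put $u(t)=P(\max(t,1-t))/w(t)$. Then (a) is immediate.

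The expression in (b) vanishes for $|t|\ge\frac12$. For $|t|\le\frac12$ it equals $|\sum_{j\in\mathbb Z}(t+j)w(t+j)|/w(t)$. By Poisson summation this is $O(\omega^{-3/2}e^{-2\pi^2/\omega})$, which proves (b).

For (c), let $\frac12\le t\le7M$. Put $g(y)=e^{-\omega(ty+y^2/2)}$ and $h(y)=yg(y)$. Then
$$\omega u(t)=-\sum_{j\ge0}g'(j),\qquad u'(t)=\sum_{j\ge0}h'(j).$$
Let $\sigma=\omega t+\sqrt\omega\le8c_0$. Rescaling $y$ by $\sigma$ shows that $\int_0^\infty|g'''|=O(\sigma^2)$ and $\int_0^\infty|h'''|=O(\sigma)$. The trapezium rule now gives
$$\omega u(t)=1+\omega t/2+O(\sigma^2),\qquad u'(t)=\tfrac12+O(\sigma).$$
For small $c_0$ it follows that $0.9\le\omega u\le1.1$ and $0\le u'/u\le\omega$. The range $t\le\frac12$ follows from (a). □

Let $H$ be a 3-regular expander on $N$ vertices, and let $A$ now denote its adjacency matrix divided by 3. Attach a class of $4M$ sites to each vertex. Join two sites if their classes are equal or adjacent, so that the degree is $16M-1$. Let $k_i\in\{-2M,\dots,2M\}$ be half the sum of the spins in class $i$. For a small $\eta>0$, define
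$$t_i=(1+\eta)(Ak)_i-k_i,\qquad\varphi(k)=\begin{cases}1/(2M-k)&\text{if }k\le M,\\ k/M^2&\text{if }k\ge M.\end{cases}$$
In class $i$, a negative spin flips with probability $\frac{c_0}8u(t_i)\varphi(k_i)$. A positive spin flips with probability $\frac{c_0}8u(-t_i)\varphi(-k_i)$. The chain is symmetric. Since $|t_i|\le5M$, all flip probabilities lie in $[\frac1{64},\frac12]$.

Write $(2M-k)\varphi(k)=1-\chi(k)$, where $\chi(k)=(\max(k-M,0)/M)^2$. For integers $-2M\le k<2M$ we have
$$\varphi(k+1)\ge e^\omega\varphi(k),\qquad\chi(k+1)\ge e^\omega\chi(k).\tag{12}$$

**Lemma 4.2** *The chain is monotone and reversible, and $\beta\le1+(\eta+8e^{-M})/n$. The stationary law of $k$ is proportional to $e^{-q(k)}\prod_i\rho(k_i)$, where*
$$q(k)=\frac\omega2\big\langle k,(I-(1+\eta)A)k\big\rangle,$$
*and $\rho$ is an even function with $0<\rho\le1$ which equals 1 on $[-M,M]$.*

**Proof.** Raising a spin in class $j$ lowers $t_j$ by 1, and raises $t_i$ for the three neighbours $i$ of $j$. Monotonicity follows from Lemma 4.1(c) and (12). The drift is
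$$D=\frac{c_0}8\sum_i\big[u(t_i)-u(-t_i)-\chi(k_i)u(t_i)+\chi(-k_i)u(-t_i)\big].$$
For the same reasons, neither of the last two terms increases when a spin is raised. Also $\sum_it_i=\eta\sum_ik_i$. So Lemma 4.1(b) gives $\partial_vD\le\eta+8e^{-M}$. The bound on $\beta$ follows from (2) and the case of equality in (1).

Define $\rho$ to be even, with $\rho(0)=1$ and $\rho(k+1)=(1-\chi(k))\rho(k)$ for $0\le k<2M$. Raising $k_i$ by 1 multiplies the stated weight by
$$e^{\omega(t_i-1/2)}\,\frac{1-\chi(k_i)}{1-\chi(-k_i-1)}.$$
By Lemma 4.1(a), this is the ratio of the probabilities of that move of $k$ and its reverse. Sharing the weight of each $k$ equally among its states gives detailed balance for the spins. □

### 4.2 The mixing time

**Theorem 4.1** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $\Delta$. For infinitely many $n$, there is a monotone $\frac1{64}$-soft Glauber chain on an $n$-vertex graph of maximum degree at most $\Delta$ with*
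$$\beta\le1+\frac{e^{-c\Delta}}n,\qquad\tau(1/4)\ge e^{\Omega(n)}.$$
*The implied constant depends on $\Delta$.*

**Proof.** Take $M=\lfloor\Delta/16\rfloor$. Let $Z$ be the sum of the weights in Lemma 4.2. Let $\Lambda$ be the lattice of integer vectors with sum zero. If $\eta$ is at most half the spectral gap of the expander, then $q(z)=\Omega(|z|^2/M)$ on the span of $\Lambda$. Put $Z_0=\sum_{z\in\Lambda}e^{-q(z)}$, so that $\pi(S=0)\le Z_0/Z$.

Draw $z$ from $\Lambda$ with probability $e^{-q(z)}/Z_0$. By Poisson summation, no translate of a lattice within its span has greater Gaussian mass than the lattice itself. Completing the square, as in Banaszczyk [2, 3], gives $\mathbf Ee^{\lambda z_i}\le e^{O(M\lambda^2)}$ for all real $\lambda$. Hence
$$\operatorname{Prob}[|z_i|\ge j]\le2e^{-\Omega(j^2/M)}.$$

Put $y=z+\mathbf 1$, so that $q(y)=q(z)-\omega\eta N/2$. Obtain $k$ by truncating each coordinate of $y$ to $[-M,M]$, and put $o=y-k$. Write $\mathcal H$ for Shannon entropy. The tail bound shows that $\mathbf Ey_i^2=O(M)$, and that $\mathbf Eo_i^2$ and $\mathcal H(o_i)$ are both $e^{-\Omega(M)}$. Moreover
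$$\mathcal H(k)\ge\mathcal H(z)-\sum_i\mathcal H(o_i),\qquad|q(k)-q(y)|\le3\omega|o|\,|y|.$$
Every $\rho(k_i)$ equals 1, and $\mathcal H(z)-\mathbf Eq(z)=\log Z_0$. So the Gibbs variational inequality and Cauchy–Schwarz give
$$\log Z\ge\mathcal H(k)-\mathbf Eq(k)\ge\log Z_0+\big(\omega\eta/2-e^{-c_1M}\big)N,$$
where $c_1\in(0,1)$ is an absolute constant.

Take $\eta=e^{-c_1M/2}$. The coefficient of $N$ is then positive for large $M$, so $\pi(S=0)\le e^{-\Omega(n)}$. The theorem follows from (6) and Lemma 4.2. □

For fixed $b\le1/64$, Theorems 2.2 and 4.1 show that the margin for $b$-soft Glauber chains is $e^{-\Theta(\Delta)}$. For the heat-bath rule alone, we have placed it between $e^{-C\Delta}$ and $\exp(-\Delta^c)$, and we do not know the correct power of $\Delta$. Nor have we determined the exponent in the triangle-free case. In all three classes the margin tends to zero. So a degree-independent gain, like that of [12], must use information about the particular model beyond the value of $\beta$.
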